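# Certifying Transfer Under the Network Convolutional Regression Model: Minimax Rates on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning is most needed when the target sample is too small to estimate its own coefficients, and this is also when its output is hardest to check. We ask whether a target network can check a transferred network coefficient that it could not have estimated. Under the network convolutional regression (NCR) model with Gaussian features, we determine the smallest detectable squared error, up to constants, for every network, dimension and sparsity level. It is the reciprocal of a sum of four explicit terms, which reflect the leading singular value, the open wedges, the edges and the triangles of the network. Two of these terms do not involve the dimension. They yield an honest confidence bound that needs neither sparsity nor knowledge of the feature covariance. On an Erdős–Rényi network with $n$ nodes and density $p\ge 1/n$, this bound resolves squared errors of order $(n+n^2p^2)^{-1/2}$ in any dimension. On every connected undirected network it resolves squared errors of order $n^{-1/3}$, and the exponent $1/3$ cannot be improved.

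## 1 Introduction

Transfer learning uses data from related domains to fit a model in a domain where labels are scarce. In high-dimensional regression, the gain is large when the source and target coefficients are close (Li et al., 2022; Tian and Feng, 2023). The user rarely knows whether they are close, and would like the target data to say how far the borrowed coefficients are from the truth.

For independent observations, the limits of such a check are well understood. Take $n$ observations, $d$ features and an error vector with $s$ nonzero entries.

- With known noise variance, no test detects squared errors of smaller order than $\min\{s\log(1+\sqrt d/s)/n,\ n^{-1/2}\}$ (Ingster et al., 2010; Carpentier et al., 2019). The term $n^{-1/2}$ also limits honest confidence balls (Nickl and van de Geer, 2013).
- With unknown noise variance, this dimension-free term is lost, because misfit can be mistaken for noise (Verzelen, 2012). The size of a dense error cannot be estimated consistently when $d\gtrsim n^2$, and the range is narrower still if the feature covariance is unknown (Verzelen and Gassiat, 2018).

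Gao and Wang (2022) and Peng et al. (2026) test the equality of two regressions, and Meng and Li (2026) study honest inference with heterogeneous sources. These works also concern independent samples.

For networked data, Wang et al. (2025) introduced the NCR model, in which a response depends on the features of a node and on the aggregated features of its neighbors. They bound the error of a transfer estimator on Erdős–Rényi (ER) networks when the transferable sources are known. They also propose a statistic for ranking sources, but do not analyze it. In their bounds, dependence is a cost.

We ask whether the same dependence lets the target verify the transfer. There is reason to hope so, since variance restrictions identify peer effects in econometric models (Graham, 2008; Rose, 2017). Those are identification results, however, and do not say how small an error can be seen. That question has three difficulties. (1) Masking: an error in the self-nodal coefficient can cancel the correlations created by an error in the network coefficient. (2) Irregular spectra: hubs and communities give a few directions most of the signal. (3) Interaction: the features and the residual correlations can together detect an error that the natural test based on either one would miss.

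**Our contributions.** We solve the testing problem for every network with nonnegative weights and no self-loops, directed or not.

1. *The minimax rate.* Theorem 3 gives matching upper and lower bounds for all $n$, $d$ and $s$, with no logarithmic gap. The error in the self-nodal coefficient is a bounded nuisance and may be dense. The optimal test is explicit and fits no regression.
2. *A dimension-free certificate.* Theorem 2 gives an honest upper confidence bound for the error of any transferred network coefficient. It adapts to the true error, down to a floor that is optimal on every network among dimension-free bounds.
3. *Explicit rates.* Theorem 4 evaluates the rate for ER networks of every density with a growing number of edges. When $p\gg n^{-1/2}$, the dimension-free rate is faster than the $n^{-1/2}$ available for independent data with known noise variance. Theorem 5 shows that connectivity alone guarantees the rate $n^{-1/3}$, and that this is sharp.

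We know of no earlier minimax result for this problem. Section 2 sets up the model, and Section 3 describes the algorithms. Section 4 states the general theory, which Section 5 applies to families of networks. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Model and Notations

### 2.1 Basic Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\delta\|_\Sigma^2=\delta^\top\Sigma\delta$. Matrices carry the trace inner product. The relation $\asymp_P$ means that both ratios of the two sides are bounded in probability.

The target network has $n\ge3$ nodes. It is described by an observed nonzero matrix $W\in\mathbb R^{n\times n}$ with nonnegative entries and zero diagonal. We condition on $W$ throughout. Put
$$
F=\|W\|_F^2,\qquad H=\|W\|^2,\qquad S=W+W^\top .
$$
The matrices $I$ and $S$ are orthogonal. Projecting $WW^\top$ on their span gives
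$$
WW^\top=bI+aS+M,\qquad b=\frac Fn,\qquad a=\frac{\langle WW^\top,S\rangle}{\|S\|_F^2},\qquad T=\|M\|_F. \tag{1}
$$
We also set $\lambda=(1+na^2/F)^{1/2}$.

These quantities have a combinatorial meaning. Let $A$ be the adjacency matrix of an undirected graph with degrees $k_i$ and mean degree $k$, and let $W=A/\sqrt k$. This is the empirical normalization of Wang et al. (2025). Let $c_{ij}$ count the common neighbors of $i$ and $j$, and let $\bar c$ be the mean number of triangles on an edge. Then $F=n$, $a=\bar c/(2\sqrt k)$, and
$$
(kT)^2=\sum_i(k_i-k)^2+\sum_{i\sim j}(c_{ij}-\bar c)^2+\sum_{i\not\sim j,\ i\ne j}c_{ij}^2, \tag{2}
$$
where pairs are ordered. The last sum comes from open wedges, that is, induced paths of length two. Thus $T=0$ exactly for disjoint unions of equal cliques. For symmetric $W$, the condition $T>0$ says that $I$, $W$ and $W^2$ are linearly independent. This is the identification condition of Bramoullé et al. (2009) for a different model.

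### 2.2 Residuals Under the Network Convolutional Regression Model

The target data follow the NCR model
$$
y=WX\beta_0+X\beta_1+\epsilon .
$$
Here $\beta_0\in\mathbb R^d$ is the network coefficient and $\beta_1\in\mathbb R^d$ is the self-nodal coefficient. The rows $X_i$ of $X$ are i.i.d. and centered, with covariance $\Sigma$. The errors are i.i.d. and centered, have variance $\sigma^2$, and are independent of $X$.

Let $(\tilde\beta_0,\tilde\beta_1)$ be any candidate fitted on independent source data. We treat it as fixed and assume nothing about the source networks. With $\delta_j=\beta_j-\tilde\beta_j$, the target residual is
$$
r=y-WX\tilde\beta_0-X\tilde\beta_1=WX\delta_0+X\delta_1+\epsilon .
$$
Our object is the *network drift* $L=\|\delta_0\|_\Sigma^2$. If the candidate comes from one source, then $\sqrt L$ is the distance between the source and target network coefficients, up to the estimation error in that source.

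Put $\zeta=\delta_0^\top\Sigma\delta_1$, $\tau=\|\delta_1\|_\Sigma^2+\sigma^2$ and $\omega=\tau+bL$. By (1), the covariance of $r$ is
$$
\Omega=LWW^\top+\zeta S+\tau I=LM+(aL+\zeta)S+\omega I. \tag{3}
$$
The three matrices on the right are orthogonal, and the coefficient of $M$ is $L$ alone. This suggests the variance-component estimator $\hat L=r^\top Mr/T^2$, of the type introduced by Rao (1971).

**Theorem 1.** *Let $T>0$. Suppose that, for some $K\ge2$, each of $X_1^\top\delta_0$ and $X_1^\top\delta_1+\epsilon_1$ has fourth moment at most $K$ times its squared variance. Then*
$$
\mathbb E\hat L=L,\qquad \operatorname{Var}(\hat L)^{1/2}\le 2\sqrt K\,(LH+\tau)/T .
$$

**Remark 1.** The bound involves neither $d$ nor sparsity. There is no such estimator for $\|\delta_1\|_\Sigma^2$. When $\delta_0=0$, the residuals follow an ordinary regression in which $W$ plays no role, so the lower bounds of Section 1 apply to $\delta_1$ on every network.

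## 3 Certification Algorithms

### 3.1 Certification Without Sparsity

The variance in Theorem 1 depends on the unknown product $LH$. Let $u$ be a leading left singular vector of $W$, of unit length. The projection $u^\top r$ measures $LH$, and so it also bounds $L$ directly.

> **Algorithm 1 (Cert-NCR).**
>
> **Input:** $r$, $W$ and a level $\alpha\in(0,1)$.
>
> **Step 1 (Scale Step).** Compute $\hat V=(u^\top r)^2/\alpha^2$.
>
> **Step 2 (Wedge Step).** If $T>0$, compute $\hat L=r^\top Mr/T^2$.
>
> **Output:** $\displaystyle \bar L=\min\Big\{\frac{2\hat V}{H},\ \max(\hat L,0)+\frac{26\hat V}{T\sqrt\alpha}\Big\}$, omitting the second entry if $T=0$.

### 3.2 Optimal Detection of Drift

When $\delta_0$ has at most $s$ nonzero entries, the features carry further information. The choice $s=d$ imposes no sparsity. Suppose that the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. For $\ell\ge1$, define
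$$
\psi(\ell)=\frac{s}{\ell^2}\log\Big(1+\frac{\ell\sqrt d}{s}\Big),\qquad t(\ell)^2=4\kappa\log\Big(1+\frac{\ell\sqrt d}{s}\Big).
$$
The value $\psi(1)$ is the detection rate in the sparse Gaussian sequence model (Collier et al., 2017). Let $\eta_t$ denote coordinatewise soft thresholding at level $t$.

> **Algorithm 2 (Detect-NCR).** A ratio with zero denominator is set to zero.
>
> **Input:** $r,X,W,s,\kappa,\Sigma$ and $\alpha$.
>
> **Step 1 (Covariance Step).** Compute $U_1=u^\top r$, $\ U_2=r^\top Mr/T$ and $U_3=r^\top Wr/\sqrt F$.
>
> **Step 2 (Compression Step).** Apply Gram–Schmidt to $(r,W^\top r)$ to obtain $(e_0,e_1)$. Without using $X$, choose a unit vector $e_2$ orthogonal to both. Set $z_j=X^\top e_j$ and $z_\pm=(z_1\pm z_2)/\sqrt2$.
>
> **Step 3 (Thresholding Step).** With $h=\eta_{t(1)}(z_-)$ and $h'=\eta_{t(\lambda)}(z_0)$, compute
> $$U_4=\frac{\langle z_+,h\rangle}{\|h\|},\qquad U_5=\frac{\langle\Sigma^{-1}z_1,h'\rangle}{\|h'\|}.$$
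>
> **Output:** Reject $\delta_0=0$ if $\max_j|U_j|>14\sqrt{\kappa/\alpha}$.

For Gaussian data, Step 2 is well defined almost surely, because $W$ is not a multiple of $I$. Roughly, $z_0$ is a noisy copy of $\sqrt n\,\Sigma\delta_1$, $z_1$ is a noisy copy of $\sqrt F\,\Sigma\delta_0$, and $z_2$ is noise.

The statistic $U_3$ is a version of that of Moran (1950). By (3), a drift escapes it only if $\zeta\approx-aL$. On a network with many triangles, this forces $\delta_1$ to have a large component along $\delta_0$. The vector $z_0$ then shows where to look in $z_1$, and $U_5$ uses this.

## 4 Theoretical Analysis

### 4.1 Technical Conditions

- **(C1) (Gaussian Features and Noise)** The rows of $X$ are i.i.d. $N(0,\Sigma)$, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$.
- **(C2) (Bounded Nuisance)** $\|\delta_1\|_\Sigma\le1$ and $1\le\sigma^2\le2$.
- **(C3) (Sparsity and Conditioning)** $\|\delta_0\|_0\le s$, where $1\le s\le d$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

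Condition (C2) fixes the units. Given any known upper bound on $\sigma$ and $\|\delta_1\|_\Sigma$, one obtains (C2) by dividing $r$ by that bound and adding independent $N(0,I)$ noise. Condition (C3) is not needed for Algorithm 1. None of the conditions restricts the network or relates $d$ to $n$.

### 4.2 Theoretical Properties of Certification Based on NCR

**Theorem 2 (Dimension-Free Certificate).** *Assume (C1)–(C2). For every $W$, $d$, $\Sigma$ and $\delta_0$, Algorithm 1 satisfies*
$$
\mathbb P(L\le\bar L)\ge1-\alpha,\qquad \mathbb E\bar L\le C_\alpha\Big(L+\frac1{H+T}\Big),
$$
*where $C_\alpha$ depends only on $\alpha$.*

Thus $\sqrt{\bar L}$ is an honest confidence radius for $\beta_0$ around $\tilde\beta_0$, in the norm $\|\cdot\|_\Sigma$. It is valid however different the network coefficients of the sources are, and it is small when the transfer has succeeded and $H+T$ is large.

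For the main theorem, let $\Theta_0$ be the set of parameters satisfying (C1)–(C3) with $\delta_0=0$. Let $\Theta_1(\rho)$ be the corresponding set with $L\ge\rho$. A test $\phi$ may use $r$, $X$, $W$ and $\Sigma$. Its risk is
$$
\sup_{\Theta_0}\mathbb P(\phi=1)+\sup_{\Theta_1(\rho)}\mathbb P(\phi=0).
$$
Let $\rho^*$ be the infimum of those $\rho$ for which some test has risk at most $\alpha$. Define
$$
\mathcal I_0=H+T+\frac F{\psi(1)},\qquad \mathcal I=\mathcal I_0+\min\Big\{a\sqrt F,\ \frac F{\psi(\lambda)}\Big\}. \tag{4}
$$

**Theorem 3 (Minimax Rate on Every Network).** *Let $\alpha\in(0,1)$ and $\kappa\ge1$. There are constants $c=c(\alpha)>0$ and $C=C(\alpha,\kappa)$ such that, for all $W$, $d$ and $s$,*
$$
c/\mathcal I\le\rho^*\le C/\mathcal I .
$$
*More precisely:*

*(a) Algorithm 2 has risk at most $\alpha$ if $\rho\ge C/\mathcal I$. If $U_5$ is omitted, the algorithm does not use $\Sigma$, and it has risk at most $\alpha$ if $\rho\ge C/\mathcal I_0$.*

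*(b) If $0<\rho\le c/\mathcal I$, every test has risk greater than $\alpha$. This holds even if it is known that $\Sigma=I$, $\sigma=1$ and $\|\delta_1\|_0\le s$.*

The term $F/\psi(1)$ is the one that independent data would provide. The other three are due to the network. Part (b) shows that a known noise level and a sparse nuisance do not improve the rate.

The lower bound cannot be obtained by comparing both hypotheses with pure noise. On a clustered network the least favorable nuisance can itself be easy to detect. We instead compare two mixtures directly, by bounding the overlap of two draws from the posterior of the nuisance.

**Corollary 1.** *For every $W$, $\ \sup_{s\le d}\rho^*\asymp1/(H+T)$, where the supremum is over both $s$ and $d$. Moreover, any nonnegative upper confidence bound $\bar L$ with coverage $1-\alpha$ under (C1)–(C3) satisfies $\sup_{\Theta_0}\mathbb E\bar L\ge c_\alpha/\mathcal I$. Hence the floor $1/(H+T)$ in Theorem 2 is optimal on every network among bounds that are uniform in $d$.*

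## 5 Rates on Specific Networks

### 5.1 Results Under the ER Random Graph Model

As in Wang et al. (2025), let $A_{ij}$, $i\ne j$, be i.i.d. $\mathrm{Ber}(p)$, and let $W=A/\sqrt{(n-1)p}$.

**Theorem 4.** *If $n^2p\to\infty$, then $H+T\asymp_P\sqrt n+np+p^{-1/2}$ and $\mathcal I\asymp_P\mathcal I_0$. Consequently,*
$$
\rho^*\asymp_P\min\Big\{\frac{s\log(1+\sqrt d/s)}{n},\ \frac1{\sqrt n+np+p^{-1/2}}\Big\},
$$
*and this rate is attained without knowledge of $\Sigma$.*

The dimension-free rate has three regimes. It is $\sqrt p$ for $p\le1/n$, it is $n^{-1/2}$ for $1/n\le p\le n^{-1/2}$, and it is $1/(np)$ beyond. At constant density it is the parametric rate $1/n$, whatever the dimension.

The quantity $n+n^2p^2$ enters the penalty level of Wang et al. (2025), where it enlarges the error bound. Theorem 4 shows that its square root is the precision with which the target can check the transfer. The theorem also covers mean degrees below one, as in the target network of their data application.

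### 5.2 Results on Connected and Clustered Networks

Here the graph is undirected and $W=A/\sqrt k$.

**Theorem 5.** *Every connected graph satisfies $H+T\ge n^{1/3}/6$. Hence $\rho^*\le Cn^{-1/3}$ for all $s$ and $d$, and Algorithm 1 satisfies $\mathbb E\bar L\le C_\alpha(L+n^{-1/3})$. Conversely, for $n=m^3$ with integer $m\ge2$, there is a connected graph with $\rho^*\ge cn^{-1/3}$ whenever $s=d\ge n^2$.*

The extremal graph is a chain of cliques of size $n^{1/3}$. Table 1 gives further cases, obtained by substitution in (2) and (4).

**Table 1.** Order of $1/\rho^*$ without sparsity ($s=d$).

| Network | Order of $1/\rho^*$ |
|---|---|
| Perfect matching, or disjoint triangles | $1+n/\sqrt d$ |
| Cycle | $\sqrt n+n/\sqrt d$ |
| Disjoint cliques of size $m$, $3\le m\le d$ | $m+n/\sqrt d+\sqrt{nm}\,\min(1,\sqrt{n/d})$ |
| Star | $n$ |

A cycle and a union of triangles have the same degrees, yet for $d\ge n^2$ only the cycle can detect a vanishing drift. For cliques with $d=n$ and $1\ll m\ll n$, the last term of (4) dominates the other three.

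## 6 Concluding Remarks

A target network can measure the error of a transferred network coefficient in any dimension, and (4) gives the best detection rate on each network.

The results have four limitations. First, apart from Theorem 1, the statistical guarantees assume Gaussian features and noise. Second, the last term of (4) is attained with $\Sigma$ known. We do not determine the rate for unknown $\Sigma$ when that term dominates, nor the cost of adapting to $s$. Third, the error level is fixed. The term $H$ rests on one projection, so the constant in Theorem 2 grows polynomially in $1/\alpha$. Fourth, we use the NCR assumptions of centered features and errors that are independent across nodes. An unknown intercept or correlated errors could be mistaken for drift, and would have to be added to the nuisance.

---

# Supplementary Material

## S.1 Auxiliary Lemmas

We use three standard Gaussian facts.

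- If $r\sim N(0,\Omega)$ and $N$ is symmetric, then $r^\top Nr$ has mean $\langle N,\Omega\rangle$ and variance at most $2\|\Omega\|^2\|N\|_F^2$.
- A $K$-Lipschitz function of $\xi\sim N(0,\Sigma)$ has variance at most $K^2\|\Sigma\|$.
- If the eigenvalues of $\Gamma$ and $\Gamma'$ lie in $[1/2,2]$, the Kullback–Leibler divergence between $N(g,\Gamma)$ and $N(g',\Gamma')$ is at most an absolute constant times $\|g-g'\|^2+\|\Gamma-\Gamma'\|_F^2$.

The first three lemmas below serve the upper bounds. The fourth is the main step of the lower bound.

**Lemma S.1 (Network quantities).** *We have $2F\le\|S\|_F^2\le4F$, $\ b\le H\le F$, $\ 0\le a\le\sqrt{H/2}$, and*
$$
\max\{H,\,T,\,a\sqrt{2F}\}\le\|WW^\top\|_F\le\sqrt{HF}.
$$
*Under (C2), the number $V=u^\top\Omega u$ and the matrix $\Omega$ satisfy*
$$
\Omega\succeq I,\qquad V\ge LH/2,\qquad \|\Omega\|\le 2LH+4\le8V .
$$

**Lemma S.2 (Reduction to three Gaussian vectors).** *Assume (C1)–(C3), and define*
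$$
\mu_j=\langle e_j,W^\top\Omega^{-1}r\rangle\,\Sigma\delta_0+\langle e_j,\Omega^{-1}r\rangle\,\Sigma\delta_1,\qquad j=0,1,2 .
$$
*Let $\mathbb P'$ be the law under which $r\sim N(0,\Omega)$ and $z_j=\mu_j+\xi_j$, where the $\xi_j$ are i.i.d. $N(0,\Sigma)$ and independent of $r$. As laws of $(r,z_0,z_1,z_2)$, we have $\mathbb P\le\|\Omega\|^3\,\mathbb P'$.*

**Lemma S.3 (Soft thresholding).** *If $\xi\sim N(0,\Sigma)$, $\|\Sigma\|\le\kappa$ and $\ell\ge1$, then*
$$
s\,t(\ell)^2=4\kappa\ell^2\psi(\ell),\qquad \mathbb E\|\eta_{t(\ell)}(\xi)\|^2\le\kappa\ell^2\psi(\ell)^2 .
$$

Let $\pi$ be the uniform law on the vectors of $\mathbb R^d$ with $s$ nonzero entries, each equal to $\pm s^{-1/2}$. For $g\in\mathbb R^n$ and $\gamma\in[0,1/2]$, let $Q_{g,\gamma}$ be the law of the matrix
$$
xv^\top+G(I-vv^\top). \tag{5}
$$
Here $v\sim\pi$, $x\sim N(g,(1-\gamma)I_n)$ and the standard Gaussian matrix $G\in\mathbb R^{n\times d}$ are independent.

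**Lemma S.4 (An orthogonal shift is invisible).** *There is a universal function $\varepsilon(c)$, tending to $0$ as $c\downarrow0$, with the following property. If $\ell\ge1$, $g\perp\Delta$, and*
$$
\gamma\le c,\qquad \|\Delta\|^2\le c\,\psi(\ell),\qquad \|g\|^2+n\gamma\le c\,\ell^2\psi(\ell),
$$
*then $\mathrm{TV}(Q_{g+\Delta,\gamma},Q_{g,\gamma})\le\varepsilon(c)$.*

## S.2 Proof of Theorems

### S.2.1 Proof of Theorem 1

Unbiasedness follows from (3) and orthogonality. Write $r=Wx+w$, with $x=X\delta_0$ and $w=X\delta_1+\epsilon$. For $g,g'\in\{x,w\}$ and any matrix $N$,
$$
g^\top Ng'=\sum_iN_{ii}g_ig_i'+\sum_{i<j}(N_{ij}g_ig_j'+N_{ji}g_jg_i').
$$
The pairs $(x_i,w_i)$ are i.i.d. and centered, so these summands are uncorrelated. Cauchy–Schwarz and $K\ge2$ give
$$
\operatorname{Var}(g^\top Ng')\le K\|N\|_F^2\,\mathbb Eg_1^2\,\mathbb E(g_1')^2 .
$$
Apply this to the three terms of $r^\top Mr=x^\top W^\top MWx+2x^\top W^\top Mw+w^\top Mw$. Their standard deviations sum to at most
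$$
\sqrt K\,T(\sqrt{LH}+\sqrt\tau)^2\le2\sqrt K\,T(LH+\tau).\qquad\blacksquare
$$

### S.2.2 Proof of Theorem 2

Since $u^\top r\sim N(0,V)$, we have $\mathbb P(\hat V<V)\le\alpha\sqrt{2/\pi}<0.8\alpha$. If $T>0$, Lemma S.1 gives $\operatorname{Var}\hat L\le128V^2/T^2$. By Chebyshev's inequality,
$$
\mathbb P\big(|\hat L-L|>26V/(T\sqrt\alpha)\big)<0.2\alpha .
$$
Recall also that $L\le2V/H$. Outside these two events, both entries in the definition of $\bar L$ are therefore at least $L$.

For the size, note that $\mathbb E\hat V=V/\alpha^2$ and $V\le2LH+4$. If $H\ge T$, the first entry has mean at most $\alpha^{-2}(4L+8/H)$. If $T>H$, the second has mean at most $L+C_\alpha V/T\le L+C_\alpha(2L+4/T)$. ∎

### S.2.3 Proof of Theorem 3(a)

We first bound the size. We then show that either the Covariance Step rejects, or the data reduce to a sequence model in which the Thresholding Step rejects.

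**Step 1: Size.** If $\delta_0=0$, then $\Omega=\tau I$ with $\tau\le3$. The second moments of $U_1,U_2,U_3$ are at most $3$, $18$ and $18$. Also $\mu_1=\mu_2=0$, since $e_1,e_2\perp r$.

Under $\mathbb P'$, the vector $z_+\sim N(0,\Sigma)$ is independent of $h$, and $\Sigma^{-1}z_1\sim N(0,\Sigma^{-1})$ is independent of $h'$. Lemma S.2 gives $\mathbb EU_4^2\le27\kappa$ and $\mathbb EU_5^2\le27\kappa$. So $\sum_j\mathbb EU_j^2\le93\kappa$, and the size is at most $93\alpha/196<\alpha/2$.

**Step 2: The Covariance Step.** Suppose that no constant $C(\alpha,\kappa)$ works. Then there is a sequence of instances with $L\mathcal I\to\infty$ in which the test accepts with probability greater than $\alpha/2$. Everything except $\alpha$ and $\kappa$ may vary along the sequence. It suffices to find a subsequence along which some $|U_j|\to\infty$ in probability. We pass to subsequences freely.

If $LH\to\infty$, then $V\to\infty$ and $|U_1|\to\infty$. Otherwise $\|\Omega\|=O(1)$, and (3) gives
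$$
U_2=LT+O_P(1),\qquad U_3=(aL+\zeta)\frac{\|S\|_F^2}{2\sqrt F}+O_P(1).
$$
We may therefore assume that
$$
LH+LT+|aL+\zeta|\sqrt F=O(1). \tag{6}
$$
Lemma S.1 and $\psi(1)\ge\log2$ give $\mathcal I=O(F)$. Hence $LF\to\infty$ and $H=o(F)$. Since $F\le nH$, also $n\to\infty$.

**Step 3: The means $\mu_j$.** By (3) and (6), $1\le\omega=O(1)$, and $D=\Omega-\omega I$ satisfies $\|D\|_F=O(1)$. We have
$$
\omega\Omega^{-1}r=r-D\Omega^{-1}r,\qquad \mathbb E\|D\Omega^{-1}r\|^2=\operatorname{tr}(D\Omega^{-1}D)=O(1).
$$
Both $\|W\|\,\|\Sigma\delta_0\|\le\sqrt{\kappa LH}$ and $\|\Sigma\delta_1\|\le\sqrt\kappa$ are bounded. Thus
$$
\omega\mu_j=\langle e_j,W^\top r\rangle\,\Sigma\delta_0+\langle e_j,r\rangle\,\Sigma\delta_1+O_P(1),
$$
where vector remainders are measured in Euclidean norm.

The mean and variance formulas for quadratic forms, with $\|WW^\top\|_F\le\sqrt{HF}$, give
$$
\|r\|^2=\omega n+O_P(\sqrt n),\qquad \|W^\top r\|^2=\omega F+O_P(\sqrt{HF}),\qquad r^\top Wr=O_P(\sqrt F).
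$$
It follows that $\langle e_0,W^\top r\rangle=O_P(\sqrt b)$, where $b\le H=o(F)$ and $bL=O(1)$. Since $W^\top r$ lies in the span of $e_0$ and $e_1$, we get $\langle e_1,W^\top r\rangle=(1+o_P(1))\sqrt{\omega F}$. Therefore
$$
\mu_0=R_0\Sigma\delta_1+O_P(1),\qquad \mu_1=R_1\Sigma\delta_0+O_P(1),\qquad \mu_2=O_P(1). \tag{7}
$$
Here $R_0=(1+o_P(1))\sqrt{n/\omega}$ and $R_1=(1+o_P(1))\sqrt{F/\omega}$ are functions of $r$.

**Step 4: The Thresholding Step.** Since $\|\Omega\|=O(1)$, Lemma S.2 allows us to work under $\mathbb P'$. By (6), there are two situations.

**Situation 1:** $LF/\psi(1)\to\infty$. Put $t=t(1)$ and $\vartheta=R_1\Sigma\delta_0/\sqrt2$. By (7), $z_\pm=\vartheta+\xi_\pm+O_P(1)$, where $\xi_+$ and $\xi_-$ are i.i.d. $N(0,\Sigma)$ and independent of $r$. Let $J$ be the support of $\delta_0$. Then
$$
\|\vartheta\|=O_P(\sqrt{LF}),\qquad \|\vartheta_J\|\ge\frac{\langle\vartheta,\delta_0\rangle}{\|\delta_0\|}\ge R_1\sqrt{\frac L{2\kappa}} .
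$$

Condition on $r$. The function $x\mapsto\mathbb E\,\eta_t(x+\xi_{-,j})$ is odd and nondecreasing, and it differs from $x$ by at most $t$. So $\vartheta_j\,\mathbb E\,\eta_t(\vartheta_j+\xi_{-,j})$ is nonnegative and is at least $\vartheta_j^2-t|\vartheta_j|$. Moreover, $\xi\mapsto\langle\vartheta,\eta_t(\vartheta+\xi)\rangle$ is $\|\vartheta\|$-Lipschitz. Hence
$$
\langle\vartheta,h\rangle\ge\|\vartheta_J\|^2-t\sqrt s\,\|\vartheta\|-O_P(\|\vartheta\|).
$$
By Lemma S.3, $st^2=o(LF)$. The right side is thus at least a constant multiple of $LF$, with probability tending to one.

Since $\eta_t$ is $1$-Lipschitz, the same lemma gives $\|h\|=O_P(\sqrt{LF}+\psi(1))=o_P(LF)$. Finally, $\xi_+$ is independent of $h$. Therefore
$$
U_4=\langle\vartheta,h\rangle/\|h\|+O_P(1)\to\infty .
$$

**Situation 2:** $LF/\psi(1)=O(1)$. Then $L\mathcal I\to\infty$ forces
$$
La\sqrt F\to\infty,\qquad LF/\psi(\lambda)\to\infty. \tag{8}
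$$
Since $\psi(1)\le\lambda^2\psi(\lambda)$, we get $\lambda\to\infty$, and so $a\sqrt n\sim\lambda\sqrt F$. By (6) and (8), $\zeta\sim-aL$.

Thresholding moves each coordinate by at most $t(\lambda)$, and $\|\delta_0\|_1\le\sqrt{\kappa sL}$. Using (7) and Lemma S.3,
$$
\langle\delta_0,h'\rangle=R_0\zeta+O_P\Big(\sqrt L+\lambda\sqrt{L\psi(\lambda)}\Big)=-(1+o_P(1))\,\lambda L\sqrt{F/\omega}.
$$
Also $\|h'\|=O_P(\sqrt n+\lambda\psi(\lambda))$. This is $o_P(\lambda LF)$ by (8), because $\lambda LF/\sqrt n\ge La\sqrt F$. Since $\xi_1$ is independent of $h'$,
$$
|U_5|=R_1|\langle\delta_0,h'\rangle|/\|h'\|+O_P(1)\to\infty .
$$

This proves the first claim. If $L\mathcal I_0\to\infty$, Situation 2 cannot occur, which proves the second. ∎

### S.2.4 Proof of Theorem 3(b) and Corollary 1

Consider any sequence of instances with $L=\rho>0$ and $L\mathcal I\to0$. We construct priors on $\Theta_0$ and $\Theta_1(L)$ whose mixtures have total variation distance tending to zero. The risk of every test is then at least $1-o(1)$, and (b) follows by contradiction. Sparse sign priors and the matching of variances are classical (Ingster et al., 2010; Verzelen, 2012). Here the nuisance does the matching.

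**Step 1: The priors.** Set $a'=0$ if $a\sqrt F\le F/\psi(\lambda)$, and $a'=a$ otherwise. Define
$$
B=W-a'I,\qquad \nu=\sqrt{a'^2+b},\qquad \ell=\nu\sqrt{n/F},\qquad M'=BB^\top-\nu^2I=M+(a-a')S .
$$
Then $\ell=1$ in the first case and $\ell=\lambda$ in the second. In both cases $\operatorname{tr}M'=0$, $\|M'\|_F\le2\mathcal I$ and $F/\psi(\ell)\le\mathcal I$. By Lemma S.1, $\nu^2$ and $\|B\|^2$ are $O(H)$. Hence
$$
L\nu^2+L\|B\|^2+L\|M'\|_F+LF/\psi(\ell)\to0. \tag{9}
$$

Take $\Sigma=I$, $\sigma=1$ and $v\sim\pi$. The two priors are
$$
\text{null: }(\delta_0,\delta_1)=(0,\,-\nu\sqrt L\,v),\qquad \text{alternative: }(\delta_0,\delta_1)=(\sqrt L\,v,\,-a'\sqrt L\,v).
$$
Both eventually satisfy (C2), and both have $\|\delta_1\|_0\le s$.

Let $x=Xv\sim N(0,I_n)$. Then $r=-\nu\sqrt L\,x+\epsilon$ under the null, and $r=\sqrt L\,Bx+\epsilon$ under the alternative. In both cases $X$ has the form (5), with $(v,G)$ independent of $(x,r)$. A change in the law of $(x,r)$ therefore changes the law of the data by no more, in total variation.

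**Step 2: Matching the covariances.** Under both priors, $\omega=1+L\nu^2$. Define
$$
g_0=-\nu\sqrt L\,r/\omega,\qquad g_1=\sqrt L\,B^\top r/\omega .
$$
Under the null, $r\sim N(0,\omega I)$ and $x\mid r\sim N(g_0,I/\omega)$. Under the alternative, $r\sim N(0,\Omega)$ with $\Omega=\omega I+LM'$, and
$$
x\mid r\sim N\big(\sqrt L\,B^\top\Omega^{-1}r,\ (I+LB^\top B)^{-1}\big).
$$
The matrices $I+LB^\top B$ and $\Omega$ have the same eigenvalues. So
$$
\|(I+LB^\top B)^{-1}-I/\omega\|_F=\|\Omega^{-1}-I/\omega\|_F\le L\|M'\|_F\to0 .
$$
Similarly,
$$
\mathbb E\|\sqrt L\,B^\top\Omega^{-1}r-g_1\|^2\le L\|B\|^2\,\|\Omega\|\,L^2\|M'\|_F^2\to0 .
$$
Apply the chain rule for Kullback–Leibler divergence and Pinsker's inequality. At a cost of $o(1)$ in total variation, we may replace the alternative by the law with $r\sim N(0,\omega I)$ and $x\mid r\sim N(g_1,I/\omega)$.

**Step 3: Comparing the means.** Now $r$ has the same law under both hypotheses. Since $\operatorname{tr}W=0$ and $(\nu-a')^2\le b$,
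$$
\mathbb E\|g_1-g_0\|^2\le L\|W+(\nu-a')I\|_F^2\le2LF,\qquad \mathbb E\|g_0\|^2\le nL\nu^2=\ell^2LF. \tag{10}
$$
Also, $\|g_1\|^2-\|g_0\|^2=L\,r^\top M'r/\omega^2$ has mean zero and variance at most $2L^2\|M'\|_F^2$, which tends to zero.

Let $g_1'=g_1\|g_0\|/\|g_1\|$. Then $\|g_1'-g_1\|=\big|\|g_1\|-\|g_0\|\big|$ is $o_P(1)$, and it is at most $\|g_1-g_0\|$. So $g_1$ may be replaced by $g_1'$ at a further cost of $o(1)$. Put
$$
g=\tfrac12(g_1'+g_0),\qquad \Delta=\tfrac12(g_1'-g_0),\qquad \gamma=1-1/\omega\le L\nu^2 .
$$
Then $g\perp\Delta$, $\|g\|\le\|g_0\|$, $\|\Delta\|\le\|g_1-g_0\|$ and $n\gamma\le\ell^2LF$.

Given $r$, the two laws of $X$ are $Q_{g-\Delta,\gamma}$ and $Q_{g+\Delta,\gamma}$. By (9) and (10), for each fixed $c>0$ the conditions of Lemma S.4 hold with probability tending to one. On that event both laws are within $\varepsilon(c)$ of $Q_{g,\gamma}$. Letting $c\downarrow0$ proves (b).

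**Step 4: Corollary 1.** We always have $\mathcal I\ge H+T$. If $s=d\to\infty$ with $W$ fixed, then $\psi(1)$ and $\psi(\lambda)$ tend to infinity, so $\mathcal I\to H+T$. This proves the first claim.

For an honest bound $\bar L$, the test $\mathbf 1\{\bar L\ge\rho\}$ has type II error at most $\alpha$. Apply (b) at level $(1+\alpha)/2$, with $\rho=c/\mathcal I$. Some null parameter then has $\mathbb P(\bar L\ge\rho)>(1-\alpha)/2$, and so $\mathbb E\bar L\ge(1-\alpha)\rho/2$. ∎

### S.2.5 Proof of Theorem 4

**Step 1: Upper bound.** The number of edges is $(1+o_P(1))n^2p$, so $F=(1+o_P(1))n$. The diagonal entries of $AA^\top$ are $\mathrm{Bin}(n-1,p)$, and the others are $\mathrm{Bin}(n-2,p^2)$. Hence
$$
\mathbb E\|AA^\top\|_F^2\le n^2p+2n^3p^2+n^4p^4 .
$$
By Lemma S.1, $H+T+a\sqrt F=O_P(p^{-1/2}+\sqrt n+np)$.

**Step 2: Lower bound.** Let $k_i$ be the row sums of $A$, with mean $k$, and let $k_i'$ be the column sums. The matrix $(n-1)pM$ has diagonal entries $k_i-k$. At each off-diagonal position with $S_{ij}=0$, its entry is the integer $(AA^\top)_{ij}$. By passing to subsequences, it suffices to treat three ranges.

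*The range $p\le1/n$.* The $k_i$ are i.i.d., with fourth central moment $O(np)$. So $\sum_i(k_i-k)^2$ has mean $(n-1)^2p(1-p)$ and variance $O(n^2p)$. Since $n^2p\to\infty$, we get $T^2\ge(1+o_P(1))/p$.

*The range $1/n\le p\le n^{-1/2}$.* We have
$$
\{(n-1)pT\}^2\ge\sum_ik_i'(k_i'-1)-\sum_{i\ne j}(A_{ij}+A_{ji})(AA^\top)_{ij}.
$$
The first sum has i.i.d. terms, mean $(1+o(1))n^3p^2$ and variance $O(n^5p^4)$. The second has mean at most $2n^3p^3=o(n^3p^2)$. Thus $T^2\ge(1+o_P(1))n$.

*The range $p\ge n^{-1/2}$.* Here $H\ge(\mathbf 1^\top W\mathbf 1/n)^2=(1+o_P(1))np$.

In each range the bound matches the largest term in Step 1. In particular, $a\sqrt F=O_P(H+T)$. Theorem 3 completes the proof. ∎

### S.2.6 Proof of Theorem 5

**Step 1: Reduction.** Since $\|A\|\ge k$, we have $H\ge k$. This settles the case $k\ge(n-1)/2$. For $k<(n-1)/2$, we prove
$$
(kT)^2\ge nk/32. \tag{11}
$$
It follows that $H+T\ge k+\tfrac16\sqrt{n/k}\ge n^{1/3}/6$. Theorems 2 and 3 then give the two upper bounds.

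**Step 2: Proof of (11).** Let $N[i]$ consist of $i$ and its neighbors, and let $O_i$ count the edges leaving $N[i]$. Put $O=\sum_iO_i$. By (2),
$$
O=\sum_{i\not\sim j,\ i\ne j}c_{ij}\le(kT)^2 .
$$
So we may assume that $O<nk/32$.

At least $n/2$ vertices have $k_i\le2k<n-1$. By connectivity, each of them has $O_i\ge1$. Hence $O\ge n/2$, and so $k>16$. Counting paths of length two gives
$$
nk\,\bar c=\sum_ik_i(k_i-1)-O\ge nk(k-1)-nk/32 ,
$$
and therefore $\bar c\ge7k/8$.

Fewer than $n/4$ vertices have $O_i\ge k/8$. Thus at least $n/4$ vertices $i$ satisfy $k_i\le2k$ and $1\le O_i<k/8$. For each such $i$, choose an edge $(j,j')$ with $j\sim i$ and $j'\notin N[i]$.

Each common neighbor of $j$ and $j'$ determines a different edge leaving $N[i]$. This is its edge to $j'$ if it lies in $N[i]$, and its edge to $j$ otherwise. Hence $c_{jj'}\le O_i<k/8$.

Also $k_j\le k_i+O_i\le3k$, so at most $3k$ vertices choose the same ordered pair. At least $n/(12k)$ ordered adjacent pairs therefore have $\bar c-c_{jj'}\ge3k/4$. By (2), $(kT)^2\ge3nk/64$, which proves (11).

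**Step 3: Sharpness.** Take $m^2$ disjoint cliques of size $m$, with adjacency matrix $A_0$. Join them in a chain by $m^2-1$ vertex-disjoint edges, with adjacency matrix $A_1$. Then $A=A_0+A_1$ is connected, and
$$
k\ge m/2,\qquad \|A\|\le m,\qquad \|A_1\|=1,\qquad \|A_1\|_F\le\sqrt2\,m .
$$
The number $kT$ is the distance from $A^2$ to the span of $I$ and $A$. Since $A_0^2=(m-2)A_0+(m-1)I$,
$$
kT\le\|A_0A_1+A_1A_0+A_1^2-(m-2)A_1\|_F\le3m\|A_1\|_F .
$$
Thus $H\le2m$ and $T\le9m$. Moreover $\lambda^2\le1+H/2\le2m$.

For $s=d$ and $\ell\le\sqrt d$, we have $\psi(\ell)\ge\sqrt d/(2\ell)$. If $d\ge n^2$, the last two terms of $\mathcal I$ are therefore $O(\sqrt m)$. So $\mathcal I=O(m)$, and Theorem 3(b) applies. ∎

## S.3 Proof of Auxiliary Lemmas

### S.3.1 Proof of Lemma S.1

We have $\|S\|_F^2=2F+2\operatorname{tr}(W^2)$. Nonnegativity of $W$ gives $0\le\operatorname{tr}(W^2)\le F$ and $a\ge0$. Expressing the norms through singular values gives $b\le H\le F$ and $H\le\|WW^\top\|_F\le\sqrt{HF}$. By orthogonality in (1), both $T$ and $a\|S\|_F$ are at most $\|WW^\top\|_F$. This proves the first group of claims.

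Clearly $\Omega\succeq\sigma^2I\succeq I$. Using $|\zeta|\le\sqrt L\,\|\delta_1\|_\Sigma$ and $\|S\|\le2\sqrt H$, we get
$$
(\sqrt{LH}-\|\delta_1\|_\Sigma)^2+\sigma^2\le V\le\|\Omega\|\le(\sqrt{LH}+\|\delta_1\|_\Sigma)^2+\sigma^2 .
$$
The left side is at least $LH/2-\|\delta_1\|_\Sigma^2+\sigma^2\ge LH/2$. The right side is at most $2LH+4$. Since also $V\ge1$, we have $2LH+4\le8V$. ∎

### S.3.2 Proof of Lemma S.2

Let $Z=X\Sigma^{-1/2}$, which is a standard Gaussian matrix. Then $r=\mathcal GZ+\epsilon$, where the linear map $\mathcal G$ and its adjoint are
$$
\mathcal GZ=WZ\Sigma^{1/2}\delta_0+Z\Sigma^{1/2}\delta_1,\qquad \mathcal G^*g=(W^\top g\,\delta_0^\top+g\,\delta_1^\top)\Sigma^{1/2}.
$$
Given $r$, the matrix $Z$ is Gaussian with mean $\mathcal G^*\Omega^{-1}r$ and covariance $I-\mathcal K$, where $\mathcal K=\mathcal G^*\Omega^{-1}\mathcal G$. The $e_j$ are functions of $r$, so this gives the means $\mu_j$.

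Since $\mathcal G\mathcal G^*=\Omega-\sigma^2I$, the eigenvalues of $\mathcal K$ lie in $[0,\,1-1/\|\Omega\|]$. Every matrix in the range of $\mathcal K$ has its rows in the span of $\Sigma^{1/2}\delta_0$ and $\Sigma^{1/2}\delta_1$. The compression of $\mathcal K$ to the three vectors $Z^\top e_j$ therefore has rank at most six.

Their joint conditional covariance $\Gamma$ thus satisfies $\Gamma\preceq I$ and $\det\Gamma\ge\|\Omega\|^{-6}$. A Gaussian density with covariance $\Gamma\preceq I$ is at most $(\det\Gamma)^{-1/2}$ times the density with the same mean and covariance $I$. ∎

### S.3.3 Proof of Lemma S.3

The identity holds by definition. Let $\varphi$ be the standard normal density. From $\varphi(x+t)\le e^{-t^2/2}\varphi(x)$ for $x,t\ge0$, we get $\mathbb E\,\eta_t(\xi_j)^2\le\kappa e^{-t^2/(2\kappa)}$. With $y=\ell\sqrt d/s$, the sum over $j$ is at most $\kappa d/(1+y)^2$. Finally,
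$$
\frac{\sqrt d}{1+y}=\frac s\ell\cdot\frac y{1+y}\le\frac s\ell\log(1+y)=\ell\,\psi(\ell).\qquad\blacksquare
$$

### S.3.4 Proof of Lemma S.4

We may assume $c\le1/4$. Write $\psi=\psi(\ell)$, $\theta=\|\Delta\|$ and $t=\ell^2\psi$. We isolate the one row in which the two laws differ, and condition on the others. We then split a second moment according to the overlap of two draws of $v$. This splitting is a familiar device in planted models (see Bandeira et al., 2022).

**Step 1: Isolating one row.** Rotate $\mathbb R^n$ so that $\Delta$ points along the first axis. The first coordinate of $g$ is then zero. Given $v$, the rows of (5) are independent with covariance $I-\gamma vv^\top$. The first row has mean $\theta v$ or $0$. Under both laws, row $i\ge2$ has mean $g_iv$.

Replace the covariance of the first row by $I$. This changes each law by at most $\mathrm{TV}(N(0,1-\gamma),N(0,1))=O(c)$.

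Let $Y$ denote the other rows. Let $f_v$ be the density of $Y$ given $v$, relative to the standard Gaussian law $\mathbb P_0$, and let $f=\int f_v\,d\pi(v)$. Under both laws $Y$ has density $f$, so $\mathbb P(f(Y)<c)\le c$.

Given $Y$, the first row is either $N(0,I)$ or the posterior mixture of $N(\theta v,I)$. The $\chi^2$ divergence of the mixture from $N(0,I)$ is
$$
\chi^2(Y)=f^{-2}\,\mathbb E_{v,v'}\big[f_vf_{v'}e^{\theta^2q}\big]-1,\qquad q=\langle v,v'\rangle,
$$
where $v$ and $v'$ are independent draws from $\pi$. Put $q_0=1/(\sqrt c\,\psi)$, so that $\theta^2q_0\le\sqrt c$. Splitting at $q_0$ gives
$$
\mathbb E\big[\chi^2(Y)\mathbf 1\{f\ge c\}\big]\le e^{\sqrt c}-1+\frac1c\,\mathbb E_{v,v'}\Big[\mathbf 1\{q>q_0\}\,e^{\theta^2q}\,\mathbb E_0(f_vf_{v'})\Big]. \tag{12}
$$

**Step 2: The second moment.** The density of row $i$ depends only on its projection on $v$. It is the ratio of the $N(g_i,1-\gamma)$ density to the $N(0,1)$ density at that projection. Under $\mathbb P_0$, the projections on $v$ and $v'$ are standard normal with correlation $q$. A bivariate Gaussian integral gives
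$$
\mathbb E_0(f_vf_{v'})=\prod_{i\ge2}\frac1{\sqrt{1-\gamma^2q^2}}\exp\Big(\frac{g_i^2q}{1+\gamma q}\Big)\le\exp\{(\|g\|^2+n\gamma)q\},\qquad 0\le q\le1 .
$$
By assumption, $\theta^2+\|g\|^2+n\gamma\le2ct$. The last expectation in (12) is therefore at most
$$
\mathbb E\big[e^{2ctq}\,\mathbf 1\{q>q_0\}\big]\le e^{-(1-2c)tq_0}\,\mathbb Ee^{tq}\le e^{-\ell^2/(2\sqrt c)}\,\mathbb Ee^{tq}.
$$

**Step 3: The prior overlap.** Let $N$ be the size of the intersection of the supports of $v$ and $v'$. Averaging over signs gives $\mathbb Ee^{tq}=\mathbb E\cosh(t/s)^N$.

We use Theorem 4 of Hoeffding (1963): the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. So $N$ may be replaced by a $\mathrm{Bin}(s,s/d)$ variable. With $y=\ell\sqrt d/s$, we have $t/s=\log(1+y)$. Hence
$$
\log\mathbb Ee^{tq}\le\frac{s^2}d\{\cosh(t/s)-1\}=\frac{s^2}{d}\cdot\frac{y^2}{2(1+y)}\le\frac{\ell^2}2 .
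$$
Since $\ell\ge1$ and $c\le1/4$, the right side of (12) is at most
$$
\varepsilon_1(c)=e^{\sqrt c}-1+c^{-1}\exp\{-(c^{-1/2}-1)/2\}.
$$
Use $\mathrm{TV}\le\sqrt{\chi^2}$ conditionally on $Y$, followed by Jensen's inequality. The total variation distance in the lemma is at most $O(c)+\sqrt{\varepsilon_1(c)}$, which tends to zero as $c\downarrow0$. ∎
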